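\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\title{\large\bf Mini-batch Estimation for Deep Cox Models:\\ A Short Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a Cox neural network (Cox-NN) on mini-batches targets the mini-batch maximum partial-likelihood estimator (mb-MPLE). Zeng, Tang, Ren and Ding used U-process theory to show that this estimator attains the minimax rate $\Upsilon_n$ up to a factor $\log^2 n$. We give an elementary proof. Within one batch, the expected square root of the partial-likelihood ratio is bounded by looking only at the first observed failure. Jensen's inequality transfers this bound to the average over all batches, and a single finite net completes the argument. The only result quoted beyond textbook inequalities is the deterministic network approximation theorem that the original proof also uses. The argument bounds the mean squared error and lowers the factor $\log^2n$ to $\log^{3/2}n$. One further lemma makes the bound uniform over all batch sizes $2\le s\le n$.
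\end{abstract}

\section{Introduction}

The proportional hazards model \citep{cox72} relates covariates to a right-censored event time through a log relative risk function. In a Cox-NN, this function is a neural network, fitted by the partial likelihood \citep{cox75}. Large networks are trained by stochastic gradient descent (SGD), and each step forms its risk sets within a mini-batch of $s$ subjects. The resulting objective is the average of the batch losses. It is a U-statistic of order $s$, and its minimizer is called the mb-MPLE.

Several analyses are available for the full-sample partial likelihood. \citet{zhong22} obtained the minimax rate up to logarithms. \citet{ghosal26} and \citet{wang26} proved oracle inequalities that allow for optimization error. For mini-batches, \citet{tarkhan20} studied the parametric case, and \citet[Theorem 1]{zeng24} established the rate $\Upsilon_n\log^2n$ for Cox-NN at every fixed $s\geq2$. Theirs is the only proof of this theorem that we know. It begins with a two-sided curvature bound for the population loss, and obtains consistency from a uniform law of large numbers for U-processes. The Hoeffding decomposition then separates a linear term, controlled by bracketing integrals, from $s-1$ degenerate terms, controlled by Rademacher chaos inequalities. A rate theorem for M-estimators combines these estimates.

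This paper shows that those steps can all be omitted if the batch loss is treated as a likelihood. There are three contributions.
\begin{itemize}
\item First, we prove an exponential moment bound for one batch (Lemma~\ref{lem:batch}). Each observed failure contributes a factor of conditional mean at most one to the square root of the partial-likelihood ratio. We discard every factor except the first. All uncensored subjects are still at risk at the first failure, so this factor is enough to detect the $L^2$ error. The bound does the work of both the curvature estimate and the concentration estimates.
\item Second, we deduce the theorem of \citet{zeng24} by Jensen's inequality, including the empirical centering (Theorem~\ref{thm:rate}). No preliminary consistency, decomposition, chaining or localization is needed. The conclusion holds in mean square and has a smaller logarithmic factor.
\item Third, we show that the constant can be chosen independently of $s$, so the batch size may grow arbitrarily with $n$ (Theorem~\ref{thm:uniform}). The proof of Theorem~\ref{thm:rate} does not use this extension.
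\end{itemize}

The tools have earlier sources. The conditional law of the failing subject is due to \citet{cox72,cox75}. Bounding an estimator through square roots of likelihood ratios is classical \citep{barron91,wong95,zhang06}. The closest use is in \citet[Appendix F]{wang26}, who compensate the square root of the full-sample Cox ratio to obtain a continuous-time local martingale. Their result does not cover averages over overlapping batches. For fixed $s$, our reduction to the first failure also leaves no random compensator to control. The passage from disjoint to overlapping batches is from \citet[Section 5]{hoeffding63}, and was applied to empirical risk minimization by \citet{clemencon08}.

Section~\ref{sec:setup} defines the model and the estimator. Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} concludes. All proofs are in the Supplementary Material that follows.

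\section{Background and Problem Setup}\label{sec:setup}

The data are $n$ i.i.d.\ triples $D_i=(X_i,T_i,\Delta_i)$. Here $X_i$ is a covariate vector, $T_i=T_i^*\wedge C_i^*<\infty$ is the smaller of a failure time and a censoring time, and $\Delta_i=I(T_i^*\le C_i^*)$. For a function $f$ of the covariates, write
\[
Pf=\int f\,dP_X,\qquad P_nf=\frac1n\sum_{i=1}^nf(X_i),\qquad \|f\|_2^2=Pf^2 .
\]

\subsection{Cox Model and Deep Neural Network}

Given $X=x\in[0,1]^p$, the failure time has hazard $\lambda_0(t)e^{f_0(x)}$. Put $\Lambda_0(t)=\int_0^t\lambda_0$. A ReLU network with $K\ge1$ hidden layers and widths $p_0=p,p_1,\dots,p_K,p_{K+1}=1$ computes
\begin{equation}\label{eq:nn}
z_0=x,\qquad z_{k+1}=\max(W_kz_k+v_k,0)\quad(0\le k<K),\qquad f(x)=z_{K+1}=W_Kz_K+v_K .
\end{equation}
As in \citet{zeng24}, the class $\cF$ consists of those networks that have all parameters in $[-1,1]$, have at most $\varsigma\geq1$ nonzero entries in $(W_k,v_k)_{k=1}^K$, and satisfy $\|f\|_\infty\le\cD$. We set $A=1+\max_kp_k$.

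\subsection{Mini-batch Loss for Cox Model}

The loss of a batch $S\subset\{1,\dots,n\}$ of size $s$, and its average over all batches, are
\[
L_S(f)=-\frac1s\sum_{i\in S}\Delta_i\log\frac{e^{f(X_i)}}{\sum_{j\in S}I(T_j\ge T_i)e^{f(X_j)}},
\qquad
L_n^{(s)}(f)=\binom ns^{-1}\sum_{|S|=s}L_S(f).
\]
The mb-MPLE $\tilde f=\tilde f_n^{(s)}$ is any measurable minimizer of $L_n^{(s)}$ over $\cF$. Directly from the definition,
\begin{equation}\label{eq:lip}
|L_n^{(s)}(f)-L_n^{(s)}(f')|\le2\|f-f'\|_\infty .
\end{equation}

\section{mb-MPLE for Cox-NN}\label{sec:main}

Section~\ref{sec:rate} treats a fixed batch size. Section~\ref{sec:batch} lets it vary with $n$.

\subsection{Statistical Properties of the mb-MPLE}\label{sec:rate}

We use three conditions on the data.
\begin{itemize}
\item[(A1)] $T^*$ and $C^*$ are conditionally independent given $X$.
\item[(A2)] $\PP(\Delta=1\mid X)\ge\delta$ almost surely, for a constant $\delta>0$.
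\item[(A3)] $X$ has a density on $[0,1]^p$ that is bounded away from zero.
\end{itemize}

Let $\mathcal H=\mathcal H(q,\vec\alpha,\mathbf d,\tilde{\mathbf d},M)$ be the composite smoothness class of \citet{sh20}. Its members have the form $h_q\circ\dots\circ h_0:[0,1]^p\to\mathbb R$, where $h_i$ maps $[a_i,b_i]^{d_i}$ into $[a_{i+1},b_{i+1}]^{d_{i+1}}$ and $|a_i|,|b_i|\le M$. Each coordinate of $h_i$ depends on at most $\tilde d_i$ variables and has $\alpha_i$-H\"older norm at most $M$. In particular, members of $\mathcal H$ are bounded by $M$. Put
\[
\tilde\alpha_i=\alpha_i\prod_{k>i}(\alpha_k\wedge1),\qquad
\Upsilon_n=\max_{0\le i\le q}n^{-\tilde\alpha_i/(2\tilde\alpha_i+\tilde d_i)} .
\]
The conditions on the target and on the architecture are as follows.
\begin{itemize}
\item[(N1)] $f_0\in\mathcal H$ and $Pf_0=0$.
\item[(N2)] $\cD>2M$ is fixed, $c_0\log n\le K\lesssim\log n$, $\varsigma\asymp n\Upsilon_n^2\log n$, and $n\Upsilon_n^2\lesssim p_k\lesssim n$ uniformly over $1\le k\le K$.
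\end{itemize}
The constant $c_0$ comes from the following approximation result \citep[proof of Theorem 1; see also the correction in][]{sh20,shv24}. \emph{There is a constant $c_0$, depending only on $\mathcal H$, with the following property. Under (N2), for all large $n$, each member of $\mathcal H$ is within sup-norm distance $O(\Upsilon_n)$ of a network \eqref{eq:nn} that has at most $\varsigma$ nonzero parameters, all in $[-1,1]$.} Because $\cD>M$, this network belongs to $\cF$ for large $n$. Thus
\begin{equation}\label{eq:approx}
\inf_{f\in\cF}\|f-f_0\|_\infty=O(\Upsilon_n).
\end{equation}

Everything we need from the Cox model is contained in one lemma about one batch. Define
\[
\ell(f)=s\{L_{\{1,\dots,s\}}(f)-L_{\{1,\dots,s\}}(f_0)\},\qquad V(f)=\operatorname{Var}\{f(X)-f_0(X)\},
\]
so that $e^{-\ell(f)}$ is the partial-likelihood ratio of the batch.

\begin{lemma}\label{lem:batch}
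Assume the Cox model with (A1)--(A2). If $s\ge2$ and $\|f\|_\infty,\|f_0\|_\infty\le\cD$, then
\[
\text{\rm(a)}\quad \E\,\ell(f)\le se^{2\cD}\|f-f_0\|_2^2,
\qquad\qquad
\text{\rm(b)}\quad \E\,e^{-\ell(f)/2}\le e^{-\kappa V(f)},
\]
where $\kappa=\delta^2e^{-4\cD}/16$.
\end{lemma}

Part (a) says that a good approximation to $f_0$ has a small loss on average. Part (b) will show that a poor one is exponentially unlikely to have a small loss. Together they give the rate.

\begin{theorem}\label{thm:rate}
Assume the Cox model with (A1)--(A3) and (N1). For every architecture with $\cD\ge M$ and all $2\le s\le n$,
\begin{equation}\label{eq:oracle}
\E\|\tilde f-P_n\tilde f-f_0\|_2^2\le Cs\left\{\inf_{f\in\cF}\|f-f_0\|_2^2+\frac{\varsigma K\log(nA)}{n}\right\},
\end{equation}
where $C$ depends only on $(\cD,\delta,p)$. If (N2) holds and $s$ is fixed, the right side is $O(\Upsilon_n^2\log^3n)$. Consequently,
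\[
\|\tilde f-P_n\tilde f-f_0\|_{L^2([0,1]^p)}=O_p(\Upsilon_n\log^{3/2}n).
\]
\end{theorem}

This implies the rate $O_p(\Upsilon_n\log^2n)$ in Theorem 1 of \citet{zeng24}. The next two remarks check that no generality has been lost in the assumptions.

\begin{remark}
\citet{zeng24} state only the upper bounds on $K$ and $\varsigma$, and impose the stronger width condition $p_k\gtrsim n\Upsilon_n$. Lower bounds on the network size are implicit there: if $\varsigma=1$ and $K\ge2$, every network is constant. They enter that proof through the estimate $\inf_{\cF}\|f-f_0\|_2=O(\Upsilon_n\log^2n)$, quoted from \citet{sh20}. Inserting this weaker estimate and the upper bounds into \eqref{eq:oracle} already gives their conclusion. Hence every architecture to which their proof applies is covered.
\end{remark}

\begin{remark}
Their version of (A2) also requires $\PP(T^*>\tau\mid X)\ge\delta$ at a truncation time $\tau$, which we do not need. A loss truncated at $\tau$ is covered by replacing $C^*$ with $C^*\wedge\tau$. Indeed, the conditional distribution function $F$ of $T^*$ satisfies $F(C^*\wedge\tau)\ge F(C^*)F(\tau)$. Therefore (A2) still holds, with the constant $\delta[1-\exp\{-e^{-M}\Lambda_0(\tau)\}]$. This is positive unless $\Lambda_0(\tau)=0$, in which case the truncated loss is identically zero.
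\end{remark}

\subsection{Impact of Batch Size}\label{sec:batch}

The factor $s$ in \eqref{eq:oracle} is the cost of using one failure per batch. It disappears when all failures are used.

\begin{theorem}\label{thm:uniform}
Inequality \eqref{eq:oracle} remains true with $Cs$ replaced by a constant depending only on $(\cD,\delta,p)$. In particular, under (A1)--(A3) and (N1)--(N2),
\[
\max_{2\le s\le n}\E\|\tilde f_n^{(s)}-P_n\tilde f_n^{(s)}-f_0\|_2^2=O(\Upsilon_n^2\log^3n).
\]
\end{theorem}

\begin{remark}
The endpoint $s=n$ is the full-sample estimator studied by \citet{zhong22}, \citet{ghosal26} and \citet{wang26}. Both theorems also hold when the loss is averaged over a fixed collection of $\lfloor n/s\rfloor$ disjoint batches. Independence then replaces Lemma~\ref{lem:avg} in the proof of Theorem~\ref{thm:rate}.
\end{remark}

\section{Discussion}\label{sec:discussion}

The rate of the mb-MPLE follows from two facts. The first failure in a batch carries a fixed amount of information about $f_0$, and averaging over overlapping batches cannot increase an exponential moment. Neural networks enter only through an approximation bound and the size of a net, so the argument applies to other bounded function classes as well.

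The method does not give sharp constants. In particular, it does not detect the efficiency gain of overlapping over disjoint batches that \citet{zeng24} establish for linear Cox regression. Like their rate theorem, it concerns the global minimizer and leaves open whether SGD reaches it.

\appendix
\section*{\centering Supplementary Material}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:rate}}

Lemma~\ref{lem:net} provides a deterministic set $\cN$ of $N$ functions bounded by $\cD$, with $\log N\lesssim\varsigma K\log(nA)$, that approximates each member of $\cF$ to within $1/n$ in sup-norm. Enumerate $\cN$, and let $f'$ be its first element with $\|f'-\tilde f\|_\infty\le1/n$. If bounded random variables $\xi_f$ satisfy $\E e^{\xi_f}\le c$ for all $f\in\cN$, then Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\,\xi_{f'}\le\log\E\sum_{f\in\cN}e^{\xi_f}\le\log(cN).
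\end{equation}
Since $Pf_0=0$, we have
\begin{equation}\label{eq:split}
\|f'-P_nf'-f_0\|_2^2=V(f')+(P_nf'-Pf')^2 .
\end{equation}
We apply \eqref{eq:max} once to each term.

For the first term, let $m=\lfloor n/s\rfloor\ge n/(2s)$, and let $U(f)=s\{L_n^{(s)}(f)-L_n^{(s)}(f_0)\}$ be the average of $\ell(f)$ over all batches. For $f\in\cN$, Lemmas~\ref{lem:avg} and~\ref{lem:batch}(b) give
\[
\E e^{-mU(f)/2}\le\{\E e^{-\ell(f)/2}\}^m\le e^{-m\kappa V(f)} .
\]
So \eqref{eq:max} applies to $\xi_f=m\{\kappa V(f)-U(f)/2\}$ with $c=1$. By \eqref{eq:lip} and the definition of $\tilde f$, we also have $U(f')\le U(f)+2s/n$ for every $f\in\cF$. Using Lemma~\ref{lem:batch}(a), we obtain
\begin{equation}\label{eq:V}
\kappa\,\E V(f')\le\frac{\E U(f')}2+\frac{\log N}m
\le s\left\{e^{2\cD}\inf_{f\in\cF}\|f-f_0\|_2^2+\frac{1+2\log N}{n}\right\}.
\end{equation}

For the second term, take $\xi_f=n(P_nf-Pf)^2/(4\cD^2)$. Hoeffding's inequality for i.i.d.\ variables in $[-\cD,\cD]$ states that $\PP(\xi_f>u)\le2e^{-2u}$. Hence $\E e^{\xi_f}\le1+\int_0^\infty2e^{-u}du=3$, and \eqref{eq:max} yields
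\begin{equation}\label{eq:mean}
\E(P_nf'-Pf')^2\le4\cD^2\log(3N)/n .
\end{equation}

The functions $\tilde f-P_n\tilde f$ and $f'-P_nf'$ differ by at most $2/n$, so \eqref{eq:split}--\eqref{eq:mean} prove \eqref{eq:oracle}. Under (N2), the infimum is $O(\Upsilon_n^2)$ by \eqref{eq:approx}, and $\varsigma K\log(nA)/n=O(\Upsilon_n^2\log^3n)$. By (A3), the Lebesgue $L^2$ norm is at most a constant times $\|\cdot\|_2$. Markov's inequality gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

The case $s=2$ is contained in Theorem~\ref{thm:rate}. For $s\ge3$, use Lemma~\ref{lem:all} in place of Lemma~\ref{lem:batch}(b), and apply \eqref{eq:max} to $\xi_f=m\{\kappa'sV(f)-U(f)/4\}$. The right side of \eqref{eq:V} then bounds $\kappa's\,\E V(f')$, and $s$ cancels. The rest of the proof is unchanged. \qed

\section{Technical Lemmas and Proof}

\subsection{Lemma~\ref{lem:batch}}

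\begin{proof}
Write $w_i=e^{f_0(X_i)}$ and $g_i=f(X_i)-f_0(X_i)$. The observed failures in the batch occur at almost surely distinct times $t_1<\dots<t_\nu$. Let $J_1,\dots,J_\nu$ be the failing subjects, and put $t_k=\infty$ and $J_k=0$ for $k>\nu$. Define
\[
\cG_k=\sigma\{(X_i,C_i^*)_{i\le s},\ t_1,\dots,t_k,\ J_1,\dots,J_{k-1}\}.
\]
This $\sigma$-field determines the event $\{k\le\nu\}$. On that event, it also determines the risk set
\[
R_k=\{j:T_j\ge t_k\}=\{j:C_j^*\ge t_k\}\setminus\{J_1,\dots,J_{k-1}\}.
\]
Let $\pi_k$ and $\rho_k$ be the probability vectors on $R_k$ proportional to $w_i$ and to $w_ie^{g_i}$, respectively. Then $\ell(f)=\sum_{k\le\nu}\log\{\pi_k(J_k)/\rho_k(J_k)\}$.

Given $(X_i,C_i^*)_{i\le s}$, the failure times are independent with hazards $\lambda_0w_i$, by (A1). At admissible values, $(t_l,J_l)_{l\le k}$ therefore has conditional sub-density
\[
\prod_{l\le k}\lambda_0(t_l)w_{J_l}\ \cdot\ \prod_{l<k}e^{-w_{J_l}\Lambda_0(t_l)}\ \cdot\prod_{j\notin\{J_1,\dots,J_{k-1}\}}e^{-w_j\Lambda_0(C_j^*\wedge t_k)} .
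\]
This depends on $J_k\in R_k$ only through the factor $w_{J_k}$. We thus recover Cox's identity
\begin{equation}\label{eq:cox}
\PP(J_k=i\mid\cG_k)=\pi_k(i)\qquad\text{on }\{k\le\nu\}.
\end{equation}

(a) By $\log x\le x-1$ and \eqref{eq:cox}, on $\{k\le\nu\}$ we have
\[
\log\frac{\pi_k(J_k)}{\rho_k(J_k)}=\log\sum_{i\in R_k}\pi_k(i)e^{g_i}-g_{J_k}\le\E(e^{g_{J_k}}\mid\cG_k)-1-g_{J_k}.
\]
Summing over $k$ and taking expectations gives $\E\ell(f)\le\E\sum_{i\le s}\Delta_i(e^{g_i}-1-g_i)$. Since $|g_i|\le2\cD$, each summand is at most $e^{2\cD}g_i^2$.

(b) For $k\le\nu$, set
\[
Z_k=\sqrt{\frac{\rho_k(J_k)}{\pi_k(J_k)}},\qquad
Q_k=\frac{e^{-4\cD}}{8s^2}\sum_{i<j;\ i,j\in R_k}(g_i-g_j)^2 .
\]
For $k>\nu$, set $Z_k=1$ and $Q_k=0$. Then $e^{-\ell(f)/2}=Z_1\cdots Z_s$. On $\{k\le\nu\}$, identity \eqref{eq:cox} gives $a_k:=\E(Z_k\mid\cG_k)=\sum_i\sqrt{\pi_k(i)\rho_k(i)}$. By Lagrange's identity,
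\[
2(1-a_k)\ge1-a_k^2=\sum_{i<j;\ i,j\in R_k}\left\{\sqrt{\pi_k(i)\rho_k(j)}-\sqrt{\pi_k(j)\rho_k(i)}\right\}^2\ge2Q_k .
\]
For the last step, note that both square roots are at least $e^{-2\cD}/s$ and that their logarithms differ by $|g_i-g_j|/2$, and use $|x-y|\ge(x\wedge y)|\log x-\log y|$. Thus, for every $k$,
\begin{equation}\label{eq:step}
\E(Z_k\mid\cG_k)\le1-Q_k\le1 .
\end{equation}
The variables $Z_1,\dots,Z_{k-1}$ are $\cG_k$-measurable. Conditioning successively on $\cG_s,\dots,\cG_2$ therefore gives
\[
\E e^{-\ell(f)/2}\le\E Z_1\le1-\E Q_1 .
\]
Every uncensored subject belongs to $R_1$. Using (A2) and $\E(g_i-g_j)^2=2V(f)$, we conclude that
\[
\E Q_1\ge\frac{e^{-4\cD}}{8s^2}\sum_{i<j}\E\{\Delta_i\Delta_j(g_i-g_j)^2\}
\ge\frac{e^{-4\cD}}{8s^2}\,s(s-1)\delta^2V(f)\ge\kappa V(f).\qedhere
\]
\end{proof}

Pairwise differences within a risk set, and the risk set at the earliest failure, are also used by \citet[proofs of Lemmas 1 and 2]{zeng24}, there to bound second derivatives of the population loss.

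\subsection{Lemma~\ref{lem:avg}}

\begin{lemma}[\citealp{hoeffding63}]\label{lem:avg}
Let $D_1,\dots,D_n$ be i.i.d., and let $h$ be a bounded measurable function of $r\le n$ observations. Let $\bar h$ be its average over all ordered $r$-tuples of distinct indices, and put $m=\lfloor n/r\rfloor$. Then $\E e^{m\bar h}\le\{\E e^{h(D_1,\dots,D_r)}\}^m$.
\end{lemma}

\begin{proof}
Permute the observations uniformly at random, and let $Y$ be the sum of $h$ over the first $m$ disjoint blocks of length $r$. Then $m\bar h=\E(Y\mid D_1,\dots,D_n)$, so $\E e^{m\bar h}\le\E e^Y$ by Jensen's inequality. The permuted sample is again i.i.d., so $\E e^Y=(\E e^h)^m$.
\end{proof}

\subsection{Lemma~\ref{lem:net}}

The next lemma is the usual rounding argument \citep[Lemma 5]{sh20}. We include it because the sparsity constraint in $\cF$ does not count the first layer.

\begin{lemma}\label{lem:net}
There is a set $\cN$ of functions bounded by $\cD$ such that every $f\in\cF$ is within sup-norm distance $1/n$ of $\cN$, and $\log|\cN|\le C_p\,\varsigma K\log(nA)$. The constant $C_p$ depends only on $p$.
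\end{lemma}

\begin{proof}
At most $\varsigma$ columns of $W_1$ are nonzero. Set to zero the rows of $(W_0,v_0)$ that correspond to the other columns. This does not change $f$, and it leaves at most $(p+2)\varsigma$ nonzero parameters in total.

Now round each parameter toward zero to a multiple of $1/G$, where $G=n(K+1)A^{K+1}$. In \eqref{eq:nn} we have $\|z_k\|_\infty\le A^k$. The sup-norm error $e_k$ that rounding causes in $z_k$ therefore satisfies $e_0=0$ and $e_{k+1}\le Ae_k+A^{k+1}/G$. Hence $e_{K+1}\le(K+1)A^{K+1}/G=1/n$. Clipping the output to $[-\cD,\cD]$ does not increase this error.

Each nonzero parameter has at most $(K+1)A^2$ possible positions. The construction thus produces at most $\{(K+1)A^2(2G+1)\}^{(p+2)\varsigma}$ functions.
\end{proof}

\subsection{Lemma~\ref{lem:all}}

This lemma is needed only for Theorem~\ref{thm:uniform}. Its first step is a discrete-time counterpart of \citet[Lemma F.1]{wang26}.

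\begin{lemma}\label{lem:all}
In the setting of Lemma~\ref{lem:batch}, there is $\kappa'>0$, depending only on $(\cD,\delta)$, such that $\E e^{-\ell(f)/4}\le e^{-\kappa'sV(f)}$ for all $s\ge3$.
\end{lemma}

\begin{proof}
Let $Q=\sum_kQ_k$. Each $Q_k$ is $\cG_k$-measurable, so \eqref{eq:step} gives $\E(Z_ke^{Q_k}\mid\cG_k)\le1$. Successive conditioning yields $\E e^{Q-\ell(f)/2}\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\E e^{-\ell(f)/4}\le(\E e^{-Q})^{1/2}.
\end{equation}
Let $\psi(D_i,D_j,D_l)=\Delta_lI(T_i\wedge T_j\ge T_l)(g_i-g_j)^2$, and let $\bar\psi$ be its average over ordered triples of distinct subjects in the batch. With $b=e^{-4\cD}/24$,
\[
Q=\frac{e^{-4\cD}}{16s^2}\sum_{i,j,l\le s}\psi(D_i,D_j,D_l)\ge\frac{e^{-4\cD}(s-1)(s-2)}{16s}\,\bar\psi\ge b\lfloor s/3\rfloor\bar\psi,
\]
because $(s-1)(s-2)\ge2s^2/9$. Also $0\le b\psi\le b(4\cD)^2\le1$, and $e^{-x}\le1-x/2$ on $[0,1]$. Lemma~\ref{lem:avg}, applied within the batch, and the bound $\lfloor s/3\rfloor\ge s/5$ now give
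\begin{equation}\label{eq:Q}
\E e^{-Q}\le(\E e^{-b\psi})^{\lfloor s/3\rfloor}\le\exp(-bs\,\E\psi/10).
\end{equation}

It remains to bound $\E\psi$ from below. We have $\PP(T^*\le t\mid X)\le e^{\cD}\Lambda_0(t)$ for every $t$, so (A2) forces $\Lambda_0(\infty)\ge\delta e^{-\cD}$. Choose $u$ with $\Lambda_0(u)=\delta e^{-\cD}/2$. Then
\begin{align*}
\PP(T\ge u\mid X)&\ge\PP(\Delta=1\mid X)-\PP(T^*\le u\mid X)\ge\delta/2,\\
\PP(\Delta=1,T\le u\mid X)&=\int_0^u\PP(T\ge t\mid X)\,e^{f_0(X)}\lambda_0(t)\,dt\ge\delta^2e^{-2\cD}/4 .
\end{align*}
Restricting $\psi$ to the event $\{T_l\le u\le T_i\wedge T_j\}$ and using independence gives $\E\psi\ge\delta^4e^{-2\cD}V(f)/8$. By \eqref{eq:cs} and \eqref{eq:Q}, we may take $\kappa'=b\delta^4e^{-2\cD}/160$.
\end{proof}

\end{document}
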